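# Design-Adaptive Latent Supervised Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

In the change-line classification problem, an unknown hyperplane divides the covariate space into two classes and only a surrogate for the class label is recorded. Wei and Kosorok (2013) proved that a data-driven sieve estimator is consistent when the surrogate is Gaussian, the dimension is fixed, and the covariates satisfy a linearity condition. This article constructs a new sieve estimator, computable in polynomial time, with a finite-sample error bound for arbitrary unknown distributions of the surrogate and the covariates. The rate is governed by an affine-invariant modulus of the covariate distribution, to which the estimator adapts. Up to logarithms, it ranges from $(d/n)^{1/2}$ to the minimax rate $d/n$. The latter is attained for all log-concave and many heavy-tailed covariates, unless one class is very rare. A statistical query lower bound matches the slower rates.

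KEY WORDS: Adaptive estimation; Change-plane model; Convex measures; Label noise; Sieve estimation.

## 1. INTRODUCTION

Latent supervised learning trains a binary classifier from a surrogate measurement, such as a biomarker recorded in place of a diagnosis. Wei and Kosorok (2013) formulated this task and gave a consistent estimator for the case where a hyperplane separates the classes. They left its rate of convergence open and named high dimension as a major obstacle.

Later work offers accuracy, tractability, and generality, but not all three together. Exhaustive search reaches rates near $d/n$ in time exponential in $d$. Published polynomial-time methods with that rate require a special covariate distribution, or *design*, and a surrogate that is a noisy binary label. Those that allow any design have slower guarantees, even when the design happens to be favorable.

This article gives one polynomial-time estimator that is valid for every design and speeds up automatically on favorable ones. Its error is bounded by a multiple of the largest $r$ satisfying

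$$r^2\lesssim \frac{d}{n\Delta^2}\{r+V(r)\},$$

up to a logarithm. Here $\Delta$ is the Kolmogorov distance between the two surrogate distributions. The modulus $V(r)\le1$ measures how far a score with classification error $r$ can be from a multiple of the true score. Neither quantity has to be known. For every log-concave design it will be shown that $V(r)\lesssim r+r^2/p^2$, where $p$ is the probability of the smaller class, and this gives the rate $d\log n/(n\Delta^2)$ once that quantity is small relative to $p^2$.

Section 2 states the model, and Sections 3 and 4 review earlier results and methods. Section 5 constructs the estimator and Section 6 establishes its rate. Section 7 evaluates the rate on three families of designs and addresses its sharpness. Section 8 discusses limitations. Supporting lemmas are proved in the Appendix.

## 2. THE MODEL

For a covariate $X\in\mathbb R^d$, write $x=(X^T,1)^T$ and $D=d+1$. The hyperplane $\omega^TX-\gamma=0$ is recorded as $\theta=(\omega^T,-\gamma)^T$. Let $U=\theta_0^Tx$ be the true score. The data are $n$ independent copies of $(X,Y)$, where

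$$P(Y\le y\mid X)=F_1(y)1\{U\ge0\}+F_2(y)1\{U<0\}.\tag{1}$$

The distribution functions $F_1,F_2$ and the law of $X$ are unknown. Normal $F_1$ and $F_2$ give the model of Wei and Kosorok. Set

$$\Delta=\sup_y|F_1(y)-F_2(y)|,\qquad p=\min\{P(U\ge0),P(U<0)\}.$$

Because the classes carry no names, the loss $\operatorname{err}(\theta)$ is the smaller of $P(1\{\theta^Tx\ge0\}\ne1\{U\ge0\})$ and one minus this probability. Throughout, $C$ denotes a positive absolute constant whose value may change.

## 3. RELATED WORK

For a change in the regression function and fixed $d$, Kang et al. (2022) obtained the rate $1/n$ and the limiting distribution of the least squares hyperplane. For a location shift with symmetric errors and growing $d$, Mukherjee, Banerjee, and Ritov (2021) obtained the rate $(d/n)\log(n/d)$. Both estimators are global optimizers of discontinuous criteria.

When $Y$ is a randomly flipped label, Model (1) is halfspace learning with random classification noise. Polynomial-time methods exist for arbitrary designs (Blum et al. 1998; Cohen 1997), with sample sizes that are suboptimal by polynomial factors. Nearly optimal sample sizes are known for hyperplanes through the center of an isotropic log-concave or similarly regular design (Zhang and Li 2021).

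The closest result is due to Diakonikolas et al. (2023). For standard Gaussian covariates, an arbitrary intercept, and symmetric label flips, they reach error $\epsilon$ with $\tilde O(d/\epsilon+d/\max(p,\epsilon)^2)$ observations. They also show that statistical query algorithms need quadratic dependence on $1/p$. Mazumdar, Mukherjee, and Vardhan (2026) report this upper bound as the best known. Corollary 1 below extends it to every log-concave design, to heavy-tailed designs, and to unknown $F_1,F_2$, as a special case of the main theorem.

## 4. OFF-THE-SHELF SOLUTIONS

### 4.1 Exhaustive Search and SIR

Hyperplanes can divide the sample in about $n^d$ ways, so enumeration is limited to small $d$. Sliced inverse regression (SIR), on which the sieve of Wei and Kosorok is built, avoids this cost. Its validity, however, rests on linearity of $E(X\mid U)$.

### 4.2 Convex Losses

If $Z$ is conditionally unbiased for the sign of $U$, the convex loss $|\theta^Tx|-Z\theta^Tx$ has its expectation minimized at $\theta_0$. This idea goes back to Bylander (1994). Chandrasekaran et al. (2025) and Diakonikolas and Zarifis (2024) weight the loss by an inverse margin. Their rate is $n^{-1/2}$, with polynomial dependence on the inverse of the smallest margin.

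### 4.3 Volume Reduction

Cutting-plane and exponential weighting methods measure progress by the volume of a convex set and can be implemented by random sampling (Kalai and Vempala 2002; Bertsimas and Vempala 2004). They depend only logarithmically on the margin. With noisy labels, though, observations far from the boundary contribute variance and little information.

The method below borrows the weighted convex loss and the volume argument. It adds a control variate that removes the unwanted variance while preserving convexity, and a step size driven by the variance that remains.

## 5. METHODOLOGY

Let $N=\lfloor n/4\rfloor$. The first $2N$ observations generate a sieve $\hat\Omega_n$. The other $n'=n-2N$ select one of its elements.

### 5.1 The Criterion

Suppose the rule $1\{\theta^Tx\ge0\}$ divides the second subsample into groups of sizes $n_1,n_2$, in which $Y$ has empirical distribution functions $\hat F_1,\hat F_2$. Define

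$$S(\theta,y)=\sqrt{n_1n_2/n'}\;|\hat F_1(y)-\hat F_2(y)|,$$

with $S=0$ if a group is empty. Criteria of this type were used for change-points by Carlstein (1988) and Dümbgen (1991). The estimator is

$$\hat\theta_n\in\arg\max_{\theta\in\hat\Omega_n}\max_yS(\theta,y).\tag{2}$$

### 5.2 Incorporating the Surrogate Variable

For a cutoff $y$ and numbers $0\le a_2<a_1\le1$, put $\beta=a_1-a_2$ and

$$Z_i=\frac{2\cdot1\{Y_i\le y\}-a_1-a_2}{\beta}.$$

Then $|Z_i|\le2/\beta$. If $a_j=F_j(y)$, then $Z_i$ is unbiased for $b_i=\operatorname{sign}(U_i)$, as in Natarajan et al. (2013).

### 5.3 The Sieve

A *run* is specified by $(y,a_1,a_2)$ and a number $\eta\in(0,1]$. It takes place in the span $\mathcal E$ of $x_1,\dots,x_{2N}$ and starts from the norm $f_1(\theta)=\max_{i\le2N}|\theta^Tx_i|$. At step $t$, let $\mathbb P_t$ denote the average over indices $i\le2N$ not yet used. For $t=1,\dots,N$:

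1. Let $E_t$ be expectation under the density on $\mathcal E$ proportional to $e^{-f_t}$. Let $\hat E_t$ be the average over $n^{11}$ independent draws from this density. Compute
$$\theta_t=\hat E_t\theta,\qquad u_i(\theta)=\frac{\theta^Tx_i}{\hat E_t|\theta^Tx_i|},\qquad m_i=u_i(\theta_t)\in[-1,1].$$

2. Form the linear functions $A=\mathbb P_t(m_iu_i)$ and $v_i=u_i-m_iA$. With $c_0$ a sufficiently small absolute constant, set
$$\nu_t=\mathbb P_t\{(1-m_i^2)^2+\hat E_tv_i^2\},\qquad \rho_t=\sqrt{\eta(\nu_t+\eta)},\qquad \lambda_t=c_0\beta^2\eta/\rho_t.$$

3. Draw an unused index $i$ uniformly and put $f_{t+1}=f_t+\ell_t$, where
$$\ell_t=\lambda_t\{(1-m_i^2)(|u_i|-A)+2(m_i-Z_i)v_i+\rho_tA\}.\tag{3}$$

The number $m_i$ is a soft prediction of $b_i$, and $A$ is the control variate. If the sampled vectors give nearly proportional scores to most observations, then $v_i$ is usually small and the noise in $Z_i$ has little effect.

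A run is made for every $y\in\{-\infty,Y_1,\dots,Y_{2N}\}$, all multiples $a_2<a_1$ of $1/n$, and every $\eta\in[1/n,1]$ that is a power of two. All runs share their random numbers. A run is cut short if a step is undefined or exceeds the polynomial time allowance of Lemma 1. The sieve consists of zero and all the vectors $\theta_t$, so it has at most $n^5$ elements.

## 6. RATE OF CONVERGENCE

For real $s,s'$, let $\delta(s,s')=|s-s'|/(|s|+|s'|)$, with $\delta(0,0)=0$. It equals $\tanh(|\log(s/s')|/2)$ when $ss'>0$, and it equals one for all other distinct pairs. Hence $\delta$ is a metric whose balls are intervals.

Let $R_\theta=\theta^Tx/U$, let $R_\theta'$ be an independent copy, and define

$$e(\theta)=P(R_\theta\le0),\qquad J(\theta)=E\,\delta^2(R_\theta,R_\theta'),\qquad V(r)=\sup\{J(\theta):e(\theta)\le r\}.$$

The modulus $V$ involves only two-dimensional marginals and is unchanged by invertible affine transformations of $X$. The associated rate is

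$$r^*(\varepsilon)=\sup\big\{r\ge0:\ r^2\le\varepsilon\{r+V(r)\}\big\}.$$

It is nondecreasing, and $\varepsilon\le r^*(\varepsilon)\le\varepsilon+\sqrt\varepsilon$. Two assumptions are used:

(B1) $F_1\ne F_2$.

(B2) $P(U=0)=0$.

Both follow from (A2) and (A3) of Wei and Kosorok. Their normality, moment, linearity, and continuity conditions are not needed, nor is a known range for the intercept.

**Theorem 1.** Assume Model (1), (B1), and (B2). For $n\ge4$ and $\alpha\in(0,1)$, let

$$\Lambda=\log\frac n\alpha+\log\frac{\max_{i\le n}|U_i|}{\min_{i\le n}|U_i|}.$$

With probability at least $1-\alpha$, the estimator (2) satisfies

$$\min\{\operatorname{err}(\hat\theta_n),\,p\}\le C\,r^*\!\left(\frac{CD\Lambda}{n\Delta^2}\right).\tag{4}$$

It is computed in a number of real arithmetic operations polynomial in $n$ and $d$.

The minimum with $p$ matters only when a constant classifier already meets the bound. If $U$ has a bounded density near zero and a finite moment of some positive order, then $\Lambda=O_P(\log n)$. For a fixed model with $p>0$, the error then tends to zero. If also $X$ has a density and no other hyperplane gives the same classes, continuity and compactness show that the estimated hyperplane converges to the true one.

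*Proof of Theorem 1.* The argument singles out one run, shows that it produces an accurate hyperplane, and shows that selection preserves this accuracy. A failure probability of $C\alpha$ suffices, since $\alpha$ can be rescaled. It may be assumed that $n\Delta^2$ exceeds a large multiple of $\log(n/\alpha)$, since otherwise (4) is trivial.

Exchanging the classes changes neither $V$ nor the loss. Hence there is no loss in fixing $y_0$ with $F_1(y_0)-F_2(y_0)\ge\Delta/2$. Round $F_1(y_0)$ down and $F_2(y_0)$ up to the grid to get $a_1,a_2$, so that $\beta\ge\Delta/4$. Let $\eta$ be the smallest grid value with

$$\eta\ge C_1D\Lambda/(n\beta^2),\tag{5}$$

where $C_1$ is large. If there is none, (4) is again trivial. Conditionally on all covariates, $\eta$ is fixed and

$$EZ_i=b_i(1+\xi_i),\qquad 0\le\xi_i\le2/(n\beta)\le\eta/2.\tag{6}$$

Call the run with these parameters the *reference run*. It is among the runs performed, because a cutoff acts only through the indicators $1\{Y_i\le y\}$.

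Lemma 1 gives the running time. It also shows that, except with probability $e^{-n}\le\alpha$, every step of the reference run satisfies

$$\big|E_t|u_i|-1\big|,\quad|E_tu_i-m_i|,\quad|E_tv_i^2-\hat E_tv_i^2|\ \le\ 1/n\qquad\text{for all } i.\tag{7}$$

For the analysis, replace $\hat E_t$ by $E_t$ whenever (7) would fail. Then (7) always holds, and the run is altered only on that exceptional event.

Put $z_i=b_im_i$ and $G_t=\mathbb P_t(1-z_i)^2$. Let $e_t,J_t$ be the versions of $e,J$ under $\mathbb P_t$, and note that $e_t(\theta_t)\le G_t$. By Lemma 2, with probability at least $1-2\alpha$, some $t\le N$ has

$$G_t^2\le4\eta(\nu_t+\eta).\tag{8}$$

For this $t$, set $r=C_2(G_t+\eta)$ with $C_2$ large. Lemma 3 bounds $\nu_t$ by the empirical modulus, and Lemma 4 passes to the population. Together they give

$$e(\theta_t)\le r,\qquad\nu_t\le C\{r+V(r)\}.$$

Since $\eta\le r$, substitution in (8) yields $r^2\le C\eta\{r+V(r)\}$. Therefore

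$$\operatorname{err}(\theta_t)\le e(\theta_t)\le r^*(C\eta).$$

Finally, $\eta\le CD\Lambda/(n\Delta^2)$ and $r^*(\varepsilon)\ge\varepsilon$, so Lemma 5 gives (4). □

## 7. EXAMPLES

### 7.1 Log-Concave and Heavy-Tailed Designs

Call a design *convex* if $X$ has density $\varphi^{-(d+1)}$ for a convex function $\varphi:\mathbb R^d\to(0,\infty]$. This class contains every log-concave density and every multivariate $t$ density with at least one degree of freedom. It requires neither symmetry nor a finite mean.

**Corollary 1.** Assume (B1), a convex design, and $n\ge CD\log(n/\alpha)/(\Delta^2p^2)$. With probability at least $1-\alpha$,

$$\operatorname{err}(\hat\theta_n)\le\frac{CD\log(n/\alpha)}{n\Delta^2}.$$

*Proof.* Lemma 6 gives $\Lambda\le C\log(n/\alpha)$ with high probability, and $V(r)\le C(r+r^2/p^2)$. Thus $r^*(\varepsilon)\le C\varepsilon$ whenever $\varepsilon/p^2$ is small. The right side of (4) is then below $p$. □

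Apart from the logarithm, this rate is minimax. Take $X\sim N(0,I_d)$, $\gamma_0=0$, $F_1=N(\mu,1)$, and $F_2=N(0,1)$ with $0<\mu\le1$, so that $\Delta\asymp\mu$. Directions at a small angle $\phi$ are at loss $\phi/\pi$ from one another, and their samples have Kullback–Leibler divergence $n\mu^2\phi/(2\pi)$. A cap of radius $4\phi$ contains exponentially many $\phi$-separated directions. For large $d$, Fano's inequality gives a lower bound of order $\min\{1,d/(n\Delta^2)\}$.

### 7.2 Wedge Conditions

Let $\phi(\theta)$ be the angle between $\theta$ and $\theta_0$. The next result needs no shape or moment restriction.

**Corollary 2.** Suppose $c_1\phi(\theta)^{k_1}\le e(\theta)\le c_2\phi(\theta)^{k_2}$ for all $\theta\ne0$, where $0<k_2\le k_1$ and $k_2<2$. Then, for $\varepsilon\le1$,

$$r^*(\varepsilon)\le C'\varepsilon^{k_1/(2k_1-k_2)},$$

where $C'$ depends only on $c_1,c_2,k_1,k_2$.

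*Proof.* Take $\|\theta_0\|=1$. If $\phi=\phi(\theta)\le\pi/4$, rescale so that $\theta=\theta_0+v$ with $v\perp\theta_0$ and $\|v\|\le2\phi$. Then

$$P(|R_\theta-1|>s)\le e(\theta_0+v/s)+e(\theta_0-v/s)\le2c_2(2\phi/s)^{k_2}.$$

Integration gives $J(\theta)\le4E\min\{1,|R_\theta-1|^2\}\le C'\phi^{k_2}$. The last bound on $J$ is trivial for $\phi>\pi/4$. Hence $V(r)\le C'r^{k_2/k_1}$, and the claim follows. □

In particular, suppose $k_1=k_2=1$, $X$ has a density, and the right side of (4) is below $p$. Then $\hat\theta_n$ or $-\hat\theta_n$ is within angle $C'D\Lambda/(n\Delta^2)$ of $\theta_0$.

### 7.3 Designs That Force the Slower Rates

A statistical query algorithm with sample size $n$ adaptively submits functions $\psi(X,Y)\in[0,1]$. Each reply may be any number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q=E\psi$ (Feldman et al. 2017).

**Proposition 1.** Let $W$ be nondecreasing on $(0,1]$, with $r\le W(r)\le1$ and $W(r)/r^2$ nonincreasing. Let $7p\le W(p)$, $0<\mu\le1$, and $L=\log(nM/p)$. Suppose that $d\ge CL^3$ and

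$$p^2\le\frac{d}{Cn\mu^2L^3}\,W(p).\tag{9}$$

There is a family of models (1) with $F_1=N(\mu,1)$, $F_2=N(0,1)$, smaller class probability $p$, and $V\le CW$, on which no algorithm making $M$ queries guarantees $\operatorname{err}\le p/4$ with probability $1/2$.

For polynomial $M$, condition (9) is the inequality defining $r^*$, up to logarithms. Thus the dependence on the modulus in Theorem 1 cannot be improved by such algorithms, even with normal surrogates. The construction dilutes the biased Gaussian example of Diakonikolas et al. (2023).

## 8. DISCUSSION

Theorem 1 replaces consistency under structural assumptions by an adaptive finite-sample rate under (B1) and (B2). It does so with a new sieve, and it does not determine the rate of the original SIR-based estimator.

Several limitations remain. The factor $\Lambda$ has not been removed, so exhaustive least squares is still better by a logarithm for regular mean shifts in fixed dimension. The running time has high degree, and no claim of practical speed is made. Proposition 1 concerns a restricted class of algorithms and the hardest designs with a given modulus. An individual design may be easier than its modulus suggests.

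## APPENDIX: PROOFS

Three standard facts are used.

(F1) An affine function $\xi$ of a log-concave vector has a log-concave distribution function and satisfies $\|\xi\|_k\le Ck\|\xi\|_1$ for $k\ge1$. Unless $\xi\equiv0$, it also satisfies $P(|\xi|\le s\|\xi\|_1)\le Cs$. See Brazitikos et al. (2014, chap. 2).

(F2) Suppose a convex body is given by a membership test and lies between known concentric balls with ratio of radii $R$. It can be sampled within total variation $\zeta$ of uniform in time polynomial in the dimension, $\log R$, and $\log(1/\zeta)$. This combines ellipsoidal rounding (Grötschel, Lovász, and Schrijver 1988) with hit-and-run (Lovász and Vempala 2006).

(F3) Consider a class of sets of VC dimension at most $CD$ and the empirical measure $\mathbb P$ of between $N$ and $n$ independent observations. With probability at least $1-\alpha$, every set $B$ in the class satisfies $PB\le2\mathbb PB+\kappa_n$ and $\mathbb PB\le2PB+\kappa_n$, where $\kappa_n=CD\log(n/\alpha)/n$. See Boucheron, Bousquet, and Lugosi (2005, sec. 5.1).

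**Lemma 1.** As long as (7) holds, $f_t$ is convex and positively homogeneous, and $f_t/2\le f_{t+1}\le3f_t/2$. For large $n$, a run can be carried out in polynomial time so that (7) holds throughout with probability at least $1-e^{-n}$.

*Proof.* Convexity and homogeneity are immediate from (3). By (7) and (F1), $\nu_t$ and $\rho_t$ are at most $C$. Also $\lambda_t\le c_0\beta^2$, so

$$|\ell_t|\le Cc_0(|u_i|+|A|).\tag{A.1}$$

If $f_t(\vartheta)\le1$, subadditivity gives $e^{-f_t(\theta)}\le e^{1-f_t(\theta+\vartheta)}$. Therefore $E_t|u_i(\theta+\vartheta)|\le eE_t|u_i|$, and $|u_i(\vartheta)|\le(1+e)E_t|u_i|\le8$. It follows that $|u_i|,|A|\le8f_t$, and so $|\ell_t|\le f_t/2$ for small $c_0$.

Let $K_t=\{f_t\le1\}$. In coordinates where $\sum_{i\le 2N}(\theta^Tx_i)^2=\|\theta\|^2$, this body lies between the balls of radii $2^{-n}$ and $2^n$. A uniform point of $K_t$ times an independent Gamma$(\dim\mathcal E+1)$ variable has density proportional to $e^{-f_t}$. By (F2), all draws can be made in polynomial time with combined total variation error $e^{-n}/2$.

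Put $u_i^*=\theta^Tx_i/E_t|\theta^Tx_i|$. By (F1), the variables $u_i^*$, $|u_i^*|$, and $u_i^*u_j^*$ have $L_n$ norm at most $Cn^2$. By symmetrization and Khintchine's inequality, their averages over $n^{11}$ exact draws have error at most $Cn^2\sqrt{n/n^{11}}=Cn^{-3}$ in $L_n$. Each error therefore exceeds $n^{-2}$ with probability at most $(C/n)^n$. Errors below $n^{-2}$ imply (7), and a union bound completes the proof. □

**Lemma 2.** Conditionally on the covariates, with probability at least $1-2\alpha$, the reference run has $G_t<2\rho_t$ for some $t\le N$.

*Proof.* Consider a step with $G_t\ge2\rho_t$. Let $\mathbf E$ average over the new index $i$ and its surrogate, given everything drawn before. Rearranging (3),

$$\ell_t/\lambda_t=L_i-(H_i-\rho_t)A,$$

where

$$L_i=(1-m_i^2)|u_i|+2(m_i-Z_i)u_i,\qquad H_i=1+m_i^2-2m_iZ_i.$$

By (6), $|\mathbf EH_i-G_t|\le\eta\le\rho_t$. Since $2\rho_t\le G_t\le4$, the number $h=\mathbf EH_i-\rho_t$ lies in $[0,4]$.

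First suppose that $b_i\theta^Tx_i\ge0$ for all $i\le2N$. Then $u_i=b_i|u_i|$ at $\theta$. Using (6) and $-4z\le(1-z)^2$,

$$\mathbf EL_i(\theta)\le-\mathbb P_t\{(1-z_i)^2|u_i|\},\qquad -A(\theta)=-\mathbb P_t(z_i|u_i|)\le\tfrac14\mathbb P_t\{(1-z_i)^2|u_i|\}.$$

Because $0\le h\le4$, these inequalities give

$$\mathbf E\ell_t(\theta)\le0.\tag{A.2}$$

Next consider the volume. By (7), $\mathbf EE_tL_i\ge\mathbf EH_i-7/n$ and $E_tA\le1+1/n$. Since $\rho_t\ge\eta\ge22/n$,

$$\mathbf EE_t\ell_t\ge\lambda_t(\rho_t-11/n)\ge c_0\beta^2\eta/2.$$

By (A.1) and (F1), $E_te^{2|\ell_t|}\le2$ for small $c_0$. By (3) and (F1),

$$(E_t\ell_t^4)^{1/2}\le C\lambda_t^2\{(1-m_i^2)^2+\beta^{-2}E_tv_i^2+\rho_t^2\}.$$

The Cauchy–Schwarz inequality and $\nu_t+1/n\le\rho_t^2/\eta$ now give

$$\mathbf EE_t(\ell_t^2e^{|\ell_t|})\le C\lambda_t^2\rho_t^2/(\eta\beta^2)=Cc_0^2\beta^2\eta,$$

with $C$ independent of $c_0$. Homogeneity gives $\int e^{-f_t}=(\dim\mathcal E)!\operatorname{vol}K_t$. Using $e^{-s}\le1-s+s^2e^{|s|}$ and taking $c_0$ small,

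$$\mathbf E\,\frac{\operatorname{vol}K_{t+1}}{\operatorname{vol}K_t}=\mathbf EE_te^{-\ell_t}\le e^{-c_0\beta^2\eta/4}.\tag{A.3}$$

It remains to show that (A.2) and (A.3) cannot persist for $N$ steps. Let $\theta^*$ be the projection of $\theta_0$ on $\mathcal E$, scaled so that $f_1(\theta^*)=1$. Put

$$g=\frac{\min_{i\le2N}|U_i|}{\max_{i\le2N}|U_i|},\qquad B=\theta^*+gK_1.$$

Every $\theta\in B$ satisfies the hypothesis of (A.2) and has $f_1(\theta)\le2$. Let $\bar f_t$ be the average of $f_t$ over $B$. Stopped at the first $t$ with $G_t<2\rho_t$, both $\bar f_t$ and $e^{c_0\beta^2\eta(t-1)/4}\operatorname{vol}K_t$ are nonnegative supermartingales. By Markov's inequality, outside an event of probability $2\alpha$, failure to stop implies

$$\bar f_{N+1}\le2/\alpha,\qquad\operatorname{vol}K_{N+1}\le\alpha^{-1}e^{-c_0N\beta^2\eta/4}\operatorname{vol}K_1.$$

The first inequality places half of $B$ inside $(4/\alpha)K_{N+1}$. Hence $\operatorname{vol}K_{N+1}\ge\frac12(\alpha g/4)^D\operatorname{vol}K_1$. By (5), this contradicts the second inequality when $C_1$ is large. □

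**Lemma 3.** Under (7), with $H=G_t+1/n$,

$$\nu_t\le CH+C\sup\{J_t(\theta):e_t(\theta)\le CH\}.$$

*Proof.* Probabilities and norms in this proof refer to $\theta$ drawn under $E_t$. Put

$$w_i=b_iu_i(\theta),\qquad g_i=1-z_i+1/n,\qquad\tilde\theta=\theta+8\theta_t,\qquad\tilde w_i=b_iu_i(\tilde\theta)=w_i+8z_i.$$

Note that $\mathbb P_tg_i^2\le2H$.

The first claim is that $P(\tilde w_i\le0)\le4g_i^2$. This is trivial if $z_i<1/2$. Otherwise the probability is at most $F(-4)$, where $F$ is the distribution function of $w_i$. By Markov's inequality and (7),

$$F(-1)\le(E_t|w_i|-E_tw_i)/2\le g_i,\qquad F(2)\ge1/4.$$

Log-concavity gives $F(-4)\le F(-1)^2/F(2)\le4g_i^2$, proving the claim.

Consequently $E_te_t(\tilde\theta)\le8H$. For $C_3$ large, the event $\mathcal G=\{e_t(\tilde\theta)\le C_3H\}$ has complement of probability at most $8/C_3$. Let $R_i=\tilde\theta^Tx_i/U_i$, a positive multiple of $\tilde w_i$. By Cauchy–Schwarz and (F1), the complement of $\mathcal G$ carries at most half of $\|R_i-R_j\|_1$. Using both tools again,

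$$\|R_i-R_j\|_1\le2E_t(1_{\mathcal G}|R_i-R_j|)\le Cd_{ij}(\|R_i\|_1+\|R_j\|_1),$$

where $d_{ij}=\|1_{\mathcal G}\,\delta(R_i,R_j)\|_2$. The triangle inequality then gives

$$\left\|\frac{R_i}{\|R_i\|_1}-\frac{R_j}{\|R_j\|_1}\right\|_1\le\frac{4\|R_i-R_j\|_1}{\|R_i\|_1+\|R_j\|_1}\le Cd_{ij}.$$

By (7), $9z_i-1/n\le\|\tilde w_i\|_1\le9+1/n$. Thus $\tilde w_i$ is within $9g_i$ of $9R_i/\|R_i\|_1$ in $L_1$. Since $|z_i-z_j|\le g_i+g_j$,

$$\|w_i-w_j\|_1\le C(g_i+g_j+d_{ij}).$$

Now $b_iv_i$ is the $\mathbb P_t$-average over $j$ of $(w_i-w_j)+(1-z_iz_j)w_j$, and $|1-z_iz_j|\le g_i+g_j$. By (F1) and Jensen's inequality,

$$\mathbb P_t\|v_i\|_2^2\le C\,\mathbb P_t\|v_i\|_1^2\le CH+CE_t\{1_{\mathcal G}J_t(\tilde\theta)\}.$$

The bound $(1-m_i^2)^2\le4g_i^2$ and (7) complete the proof. □

**Lemma 4.** With probability at least $1-2\alpha$, for all $\theta$ and all $t\le N$,

$$e(\theta)\le4e_t(\theta)+\kappa_n,\qquad J_t(\theta)\le C\{J(\theta)+\kappa_n\}.$$

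*Proof.* The sets $\{R_\theta\in I\}$, with $I$ an interval, are slabs in the variable $x/U$. Together with their complements, they have VC dimension at most $CD$.

The $N$ observations never used form an independent sample, whose empirical measure is at most $2\mathbb P_t$. Applying (F3) to it gives the first inequality.

Let $\mathbb P$ be the empirical measure of the first $2N$ observations, so that $\mathbb P_t\le2\mathbb P$. By Fubini's theorem there is a number $c$ with $E\delta^2(R_\theta,c)\le J(\theta)$. The triangle inequality gives $J_t(\theta)\le8\mathbb P\delta^2(R_\theta,c)$. Apply (F3) to the sets $\{\delta^2(R_\theta,c)>s\}$ and integrate over $s\in(0,1)$. □

**Lemma 5.** Let $r=\min_{\hat\Omega_n}\operatorname{err}+D\log(n/\alpha)/(n\Delta^2)$. With probability at least $1-2\alpha$, $\min\{\operatorname{err}(\hat\theta_n),p\}\le Cr$.

*Proof.* Let $\widehat{\operatorname{err}}$ and $\hat p$ be computed from the latent labels of the second subsample. By (F3), they agree with $\operatorname{err}$ and $p$ up to a factor of two and an additive $Cr$. It may be assumed that $p\ge C_4r$ with $C_4$ large, so that $\hat p\ge p/4$.

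Let $h_0\in\mathbb R^{n'}$ be the centered vector of true class indicators, and let $q_0=h_0/\|h_0\|$. Then $\|h_0\|^2\ge n'p/8$. Define $q_\theta$ in the same way from the groups of $\theta$, and write

$$q_\theta=c_\theta q_0+s_\theta q_\theta^\perp,\qquad s_\theta=\sqrt{1-c_\theta^2}.$$

Here $q_\theta^\perp$ is orthogonal to $q_0$ and to constant vectors, and has norm at most one. If a group is empty, put $c_\theta=0$, $s_\theta=1$, and $q_\theta=q_\theta^\perp=0$.

The quantity $\|h_0\|^2s_\theta^2$ is the within-group sum of squares of the true indicators. A group with class counts $k,l$ contributes $kl/(k+l)$, which lies between $\min(k,l)/2$ and $\min(k,l)$. Hence

$$\tfrac12\min\{\widehat{\operatorname{err}}(\theta),\hat p\}\le\|h_0\|^2s_\theta^2/n'\le\min\{\widehat{\operatorname{err}}(\theta),\hat p\}.\tag{A.4}$$

Condition on the sieve and the covariates. Let $B_y$ be the vector of indicators $1\{Y_i\le y\}$, so that $S(\theta,y)=|q_\theta^TB_y|$. For a fixed unit vector $q$, the variable $\sup_y|q^T(B_y-EB_y)|$ has mean at most four, by symmetrization and Doob's inequality. By the bounded differences inequality, it exceeds $4+s$ with probability at most $e^{-2s^2}$. Thus, with probability at least $1-\alpha$, it is at most $L=C\sqrt{\log(n/\alpha)}$ for $q_0$ and all the $q_\theta^\perp$.

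Put $S_0(y)=|q_0^TB_y|$ and $H=\Delta\|h_0\|$. Since $q_\theta^\perp$ is orthogonal to $EB_y$,

$$\big|S(\theta,y)-|c_\theta|S_0(y)\big|\le s_\theta L,\qquad\max_yS_0(y)\ge H-L.$$

Let $(c_*,s_*)$ belong to the best element of the sieve, and let $(\hat c,\hat s,\hat y)$ belong to the maximizer in (2). For large $C_4$, both $s_*^2\le1/2$ and $H\ge20L$ hold. Therefore

$$S_0(\hat y)\ge|c_*|(H-L)-2L\ge H/2.$$

Comparing the two elements at $\hat y$ gives $(|c_*|-|\hat c|)S_0(\hat y)\le L(\hat s+s_*)$. If $\hat s>s_*$, then $|c_*|-|\hat c|\ge(\hat s^2-s_*^2)/2$. So in every case $\hat s\le s_*+4L/H$, and

$$\|h_0\|^2\hat s^2\le2\|h_0\|^2s_*^2+32L^2/\Delta^2\le Cn'r.$$

The result follows from (A.4) and (F3). □

**Lemma 6.** For a convex design with $p>0$, $V(r)\le C(r+r^2/p^2)$. Moreover, $\Lambda\le C\log(n/\alpha)$ with probability at least $1-\alpha$.

*Proof.* The problem is first reduced to a planar convex body, following Ball (1988) and Bobkov (2010). Put $\Psi(z,t)=t\varphi(z/t)$ for $t>0$, and $\Psi=\infty$ elsewhere. This function is convex and positively homogeneous. The set $\{\Psi\le1\}$ has volume $1/D$, and a uniform point $(z,t)$ in it has $z/t\sim X$.

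In particular, $U$ is a ratio of two log-concave variables. By (F1) and Markov's inequality, the absolute value of each is within a factor $Cn/\alpha$ of its mean, except with probability $\alpha/(2n)$. This proves the bound on $\Lambda$.

If $\theta$ is parallel to $\theta_0$, then $J(\theta)=0$. Otherwise choose linear coordinates $(u,w,z')$ whose first two are the inner products with $\theta_0$ and $\theta$. The Borell–Brascamp–Lieb inequality (Borell 1975; Brascamp and Lieb 1976) states that if $\psi\ge0$ is convex and $k>1$, then $(\int\psi^{-k})^{-1/(k-1)}$, integrated over one coordinate, is convex. Applying it $D-2$ times shows that

$$\Psi_2(u,w)=\Big(\int\Psi^{-D}(u,w,z')\,dz'\Big)^{-1/2}$$

is convex. It is also positively homogeneous. The pair $(\operatorname{sign}u,w/|u|)$ has density proportional to $\Psi_2^{-2}(\pm1,\cdot)$, exactly as it does for a uniform point of $\{\Psi_2\le1\}$. Hence $(u,w)$ may be taken uniform on a planar convex body $K$ containing zero, with $R_\theta=w/u$.

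Write $r=e(\theta)$ and suppose, by symmetry, that $P(u<0)=p$. Scale $u$ so that its range on $K$ is $[-h,1]$. Choose $(1,c)\in K$ and change to coordinates $(u,v)$, where $v=w-cu$. Let $a$ be the area of $K$, and let $l$ be the length of its section at $u=0$.

Section lengths are concave in $u$. So the area on the left is at least $lh/2$, while the larger area on the right is at most $l\{1+1/(2h)\}$. This gives $h<3$ and $a\le7l/h$. Joining a point of $K$ to $(1,0)$ shows that $|v|\le4l$ when $u\le0$. Joining it to a leftmost point shows that $|v|\le l(1+5u/h)$ when $u>0$. The triangle it forms with zero and $(1,0)$ shows that $|v|\le2a$. In summary,

$$a\le7l/h,\qquad pa\le8lh,\qquad|v|\le5g(u),\quad g(u):=\min\{a,\ l(1+|u|/h)\}.\tag{A.5}$$

Choose $(0,v_0)\in K$ with $|v_0|\ge l/2$. There is also $(u_1,v_1)\in K$ with $|u_1|=h/3$, $u_1v_0<0$, and $|v_1|\le4l$. The points

$$s(0,v_0)+s'(u_1,v_1),\qquad\tfrac14\le s\le\tfrac12,\quad0<s'<\frac l{8(4l+|c|h)},$$

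belong to $K$ and have $uw<0$. Computing their area gives

$$l^2h/(l+|c|h)\le Cra.$$

If $|c|h\le l$, then $p\le Cr$ by (A.5), and $J\le1$ suffices. Otherwise rescale $w$ so that $|c|=1$. Then $l^2\le Cra$, and (A.5) yields

$$a\le\frac{56\,l^2}{pa}\le\frac{Cr}p,\qquad\frac lh\le\frac{8l^2}{pa}\le\frac{Cr}p.$$

Now $\delta(w/u,c)\le\min\{1,|v/u|\}$. Also $g\le2l$ for $|u|\le h$, and $g\le\min\{a,2l|u|/h\}$ otherwise. Therefore

$$J(\theta)\le\frac Ca\int g(u)\min\Big\{1,\frac{g(u)^2}{u^2}\Big\}\,du\le C\Big(\frac{l^2}a+\frac{al}h\Big)\le C\Big(r+\frac{r^2}{p^2}\Big).\qquad\square$$

*Proof of Proposition 1.* Put $\kappa=W(p)$. Let $X$ equal $G\sim N(0,I_d)$ with probability $\kappa$, and zero otherwise. Choose $\gamma$ with $\kappa\{1-\Phi(\gamma)\}=p$, so that $1\le\gamma\le\sqrt{2L}$. The family is indexed by unit vectors $\omega$, with $U=\omega^TX-\gamma$.

*The modulus.* If $e(\theta)\le r$, Lemma 6 applied to the Gaussian component gives a number $c$ with

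$$E\delta^2(R_\theta(G),c)\le j:=C(r/\kappa+r^2/p^2).$$

On the event $|\omega^TG|<\gamma$, which has probability at least $5/7$, the value $R_\theta(0)$ lies between $R_\theta(G)$ and $R_\theta(-G)$. Thus $\delta^2(R_\theta(0),c)\le3j$, and

$$J(\theta)\le4\kappa E\delta^2(R_\theta(G),R_\theta(0))\le C\min\{\kappa,\ r+\kappa r^2/p^2\}\le CW(r).$$

*One query.* Let $q(\omega)$ be the mean of a query $\psi$. Put $g_k(X)=\int\psi(X,y)\,dF_k(y)$ and $g=|g_1-g_2|$. Both chi-squared divergences between $F_1$ and $F_2$ equal $e^{\mu^2}-1\le2\mu^2$. Hence $g^2\le2\mu^2g_k(1-g_k)$ for $k=1,2$, and Jensen's inequality gives

$$\kappa Eg(G)\le\mu\sqrt{2\kappa\, q(\omega)\{1-q(\omega)\}}\qquad\text{for every }\omega.\tag{A.6}$$

Set $s=C_5\sqrt{L/d}$ and $w=C_5s\sqrt L$, with $C_5$ large. If $\|\omega-\omega'\|\le s$, a Gaussian tail bound gives

$$|q(\omega)-q(\omega')|\le B(\omega')+\frac1{10n},\qquad B(\omega')=\kappa E\big[g(G)1\{|\omega'^TG-\gamma|\le w\}\big].$$

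Except with probability $1/(10n)$, $\big|\|G\|^2/d-1\big|\le C\sqrt{L/d}$. Given such $G$, for uniform $\omega'$ the density of $\omega'^TG$ at $z$ is at most $C\exp\{-(d-3)z^2/(2\|G\|^2)\}$. Since $d\ge CL^3$, this is at most $Ce^{-\gamma^2/2}\le C\sqrt L\,p/\kappa$ when $|z-\gamma|\le w$. The spherical average of $B$ therefore satisfies

$$\bar B\le Cw\sqrt L\,p\,Eg(G)+1/(10n).$$

Let $\bar q$ be a median of $q$ on the sphere. Each of the sets $\{q\le\bar q,\ B\le4\bar B\}$ and $\{q\ge\bar q,\ B\le4\bar B\}$ has measure at least $1/4$. By concentration of measure on the sphere, all but a fraction $1/(10M)$ of directions lie within $s$ of both. For these directions, (A.6) gives

$$|q(\omega)-\bar q|\le\frac{CL^{3/2}\mu p}{\sqrt{\kappa d}}\sqrt{q(\omega)\{1-q(\omega)\}}+\frac1{2n}.$$

By (9), $\bar q$ is then an admissible reply.

*All queries.* Fix the algorithm's random numbers and answer each query by its median. The replies are admissible for at least nine tenths of all directions, and the output does not depend on $\omega$. If this output has loss at most $p/4$ under both $\omega$ and $\omega'$, their smaller classes overlap in probability at least $3p/4$. When $\omega^T\omega'\le1/5$, however, the overlap is at most

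$$\kappa P\{(\omega+\omega')^TG\ge2\gamma\}\le\kappa\{1-\Phi(\gamma\sqrt{5/3})\}\le e^{-1/3}p<3p/4.$$

Two independent uniform directions have inner product above $1/5$ with probability at most $e^{-d/50}$. So the output succeeds on a fraction at most $e^{-d/100}$ of directions. The average success probability is at most $1/10+e^{-d/100}<1/2$. □
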